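# Exact Asymptotics of the Residual in Regularized Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the residual $\xi_n\in T(x_n)$ of the error-free regularized proximal point algorithm with anchor $u$, weights $t_n$ and step sizes $c_n$. Here $T$ is a maximal monotone operator in a real Hilbert space, with nonempty zero set $F$. In the course of a proof, Djafari Rouhani and Moradi observed that $(c_n/t_n)\xi_n\to u-P_Fu$ when $c_n\to\infty$ and $t_n$ has a limit in $]0,1[$. We ask whether this law survives when $t_n\to0$, assuming that $\sum t_n=\infty$ and $c_n/t_n\to\infty$. Under a regularity condition on the increments of $c_n/t_n$, we give a necessary and sufficient condition for the law to hold for every such operator. For unit steps and weights $a/(n+a)$, the condition is $a\ge1$. For subdifferentials and nondecreasing $c_n/t_n$, the necessary and sufficient condition is one of slow oscillation. We also show that, for every averaged mapping $S$ with a fixed point, Halpern's iteration with weights $1/(n+1)$ satisfies $n(y_n-Sy_n)\to u-P_{\operatorname{Fix}S}u$. Its residual is thus asymptotically one half of the sharp worst-case bound in every instance.

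**Keywords** Maximal monotone operator · Proximal point algorithm · Halpern iteration · Residual · Slow oscillation · Hilbert space

**Mathematics Subject Classification** 47J25 · 47H05 · 47H09 · 90C25

## 1 Introduction

The proximal point algorithm (PPA) of Rockafellar [1] approximates a zero of a maximal monotone operator, but Güler [2] showed that it may converge only weakly. Xu [3] obtained strong convergence by moving each iterate toward a fixed anchor before applying the resolvent, as in Halpern's iteration [4,5]. Djafari Rouhani and Moradi [6] studied this scheme with anchor weights that do not tend to zero. While analyzing a subgradient variant, they noticed that the rescaled residual converges to the vector joining the nearest zero to the anchor [6, Eq. (26)]. In their setting, this follows by passing to the limit in the recursion. When the weights vanish, as they do in the usual implementations, the same passage to the limit does not identify the leading term of the residual. In this paper, we ask when their formula remains true.

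The known general results on this residual are bounds. Sabach and Shtern [7] obtained the order $1/n$ for Halpern-type iterations, and Lieder [8] and Kim [9] found the best worst-case constant in Hilbert space. For further developments, see [10–13]. Suh, Park and Ryu [14] determined the worst-case orders for anchored flows with power-type weights and tested them on a plane rotation. The threshold $a=1$ for the weights $a/n$ already appears in their bounds. When the parameters vary so slowly that the weights $a/n$ are excluded, the formula follows from estimates that are standard for hierarchical fixed point problems (see, e.g., [15]), and we do not claim that case as new. Beyond it, we know of no result that gives the leading term of the residual for an arbitrary nonlinear operator.

First, within a class of regular parameters that contains the usual power-type choices, we characterize those for which the formula holds for every maximal monotone operator with a zero. The weights $1/(n+1)$ with unit steps qualify, but a logarithmically small change can destroy the property. Next, we treat subdifferentials. If the ratio of step size to weight is nondecreasing, the exact condition is slow oscillation in the sense of Schmidt's Tauberian theorem [16]. We also give irregular parameters for which the formula holds for all bounded linear monotone operators, yet fails for a convex function of one variable. Then we prove the formula for Halpern's iteration of an averaged mapping with weights $1/(n+1)$. We close with applications to optimization and variational inequalities.

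Our energy inequality extends, to general parameters, the kind of potential used by Diakonikolas [10]. Comparing the residuals of two orbits is an idea of Baillon, Bruck and Reich [17], and the condition $\sum c_n^2=\infty$ goes back to Brézis and Lions [18]. The argument for subdifferentials adapts the smoothing estimates of Brézis [19].

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $T:D(T)\subseteq H\rightrightarrows H$ is maximal monotone, and $F:=T^{-1}(0)\neq\emptyset$. We write $J_c:=(I+cT)^{-1}$, and all limits in $H$ are strong. Given $u\in H$, we put $p:=P_Fu$ and $d:=\|u-p\|$.

With the index shifted by one and without errors, the algorithm of [3,6] is
$$x_n=J_{c_n}\big((1-t_n)x_{n-1}+t_nu\big),\qquad n\ge1, \tag{1}$$
where $x_0\in H$, $t_n\in\,]0,1[$ and $c_n>0$. Its residual is
$$\xi_n:=\frac{(1-t_n)x_{n-1}+t_nu-x_n}{c_n}\in T(x_n). \tag{2}$$
Let $\lambda_n:=c_n/t_n$. We say that the *residual law* holds for $T$ if
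$$\lim_{n\to\infty}\lambda_n\xi_n=u-P_Fu\qquad\text{for all }u,x_0\in H. \tag{3}$$
It holds *universally* if it holds for every maximal monotone operator with a zero, in every real Hilbert space. Equation (26) of [6] gives (3) for subdifferentials when $t_n\to\alpha\in\,]0,1[$ and $c_n\to\infty$. We always assume that
$$\sum_{n=1}^\infty t_n=\infty,\qquad \lim_{n\to\infty}\lambda_n=\infty. \tag{4}$$

The convergence theorems for (1) in [6] require the sums $\sum_{k=1}^n(1-t_k)\cdots(1-t_n)$ to be bounded. Contrary to [6, Remark 3.3], this excludes $t_n\to0$, because for every fixed $L$ each of the last $L$ terms would then tend to $1$. We therefore do not use those theorems.

We set
$$h_n:=\frac{t_n}{1-t_n},\qquad \sigma_n:=2h_n+h_n^2,\qquad \Pi_{m,n}:=\prod_{k=m+1}^n(1-t_k),$$
and, for $n\ge2$,
$$\kappa_n:=\frac{\lambda_n-\lambda_{n-1}}{c_n},\qquad q_n:=(1-t_n)\frac{\lambda_n}{\lambda_{n-1}}.$$
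Then
$$\frac{\lambda_{n-1}}{\lambda_n}=1-\kappa_nt_n,\qquad \frac1{q_n}=1+(1-\kappa_n)h_n. \tag{5}$$
Up to a shift of index, one of Xu's conditions in [3] is $\kappa_n\to0$. By (4), a limit of $(\kappa_n)$ cannot be negative.

We call the parameters *regular* if $t_n\to0$, if $(\kappa_n)$ has a finite limit $\kappa$, and if, in case $\kappa\ge1$, the sequence $(\kappa_n)$ is eventually monotone. For example, suppose that $t_n=an^{-r}$ and $c_n=cn^b$ for large $n$, where $a,c>0$, $0<r\le1$ and $b>-r$. These parameters are regular, with $\kappa=0$ if $r<1$ and $\kappa=(1+b)/a$ if $r=1$.

Our criterion involves the quantities
$$s_n:=\sum_{k=1}^nc_k,\quad C_n:=\Big(\sum_{k=1}^nc_k^2\Big)^{1/2},\quad m(n):=\min\{m\ge1:s_m\ge C_n\},\quad \rho_n:=\frac{\Pi_{m(n),n}}{C_n}. \tag{6}$$
Note that $m(n)\le n$.

It is classical that $d_\lambda:=\|u-J_\lambda u\|\le d$ and that $J_\lambda u\to p$ as $\lambda\to\infty$ [20]. Since $(u-J_\lambda u)/\lambda\in T(J_\lambda u)$, expanding the monotonicity inequality gives
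$$(\lambda+\mu)\|J_\lambda u-J_\mu u\|^2\le(\lambda-\mu)(d_\lambda^2-d_\mu^2),\qquad\lambda,\mu>0. \tag{7}$$
In particular, $d_\lambda$ is nondecreasing. We write $v_n:=J_{\lambda_n}u$. We also use the following form of a well-known lemma [21].

**Lemma 2.1** *Suppose that real sequences satisfy $a_n\le(1-\alpha_n)a_{n-1}+\alpha_n\beta_n+\gamma_n$ for large $n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\sum|\gamma_n|<\infty$. Then $\limsup a_n\le\limsup\beta_n$.*

*Proof* For $\beta>\limsup\beta_n$, iterate the inequality $(a_n-\beta)^+\le(1-\alpha_n)(a_{n-1}-\beta)^++|\gamma_n|$, which holds for large $n$. $\square$

## 3 Main Results

We associate with the algorithm the sequences
$$w_n:=u-\lambda_n\xi_n,\qquad z_n:=w_n-x_n,\qquad g_n:=d^2-\|u-x_n\|^2.$$
By (2),
$$x_n=(1-t_n)x_{n-1}+t_nw_n,\qquad x_n-x_{n-1}=h_nz_n, \tag{8}$$
and hence
$$g_n-g_{n-1}=2h_n\langle u-x_n,z_n\rangle+h_n^2\|z_n\|^2. \tag{9}$$
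Thus the iterates are weighted means of the points $w_n$, and the residual law is the Tauberian statement that $w_n$ itself tends to $p$. Once $x_n\to p$ is known, it remains to prove that $z_n\to0$.

### 3.1 Maximal Monotone Operators

We state the basic inequalities so that they also apply after a restart.

**Lemma 3.1** *Let $m\ge1$, let $\xi_m\in T(x_m)$ be arbitrary, and generate $x_n,\xi_n$ by (1) and (2) for $n>m$. Then, for $n>m$,*
$$(1+h_n-\kappa_nt_n)\|z_n\|^2+\kappa_nt_n\langle u-x_n,z_n\rangle\le\langle z_{n-1},z_n\rangle, \tag{10}$$
$$\big(1+(1-\kappa_n)\sigma_n\big)\|z_n\|^2+\kappa_n(g_n-g_{n-1})\le\|z_{n-1}\|^2. \tag{11}$$
*If $(x_n')$ is a second such sequence with the same anchor and parameters, then*
$$\|x_n-x_n'\|^2+t_n^2\|w_n-w_n'\|^2\le(1-t_n)^2\|x_{n-1}-x_{n-1}'\|^2. \tag{12}$$

*Proof* Monotonicity and (8) give $\langle\xi_n-\xi_{n-1},z_n\rangle\ge0$. By (5) and (8),
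$$\lambda_{n-1}\xi_n=(1-\kappa_nt_n)(u-x_n-z_n),\qquad \lambda_{n-1}\xi_{n-1}=u-x_n+h_nz_n-z_{n-1}.$$
This proves (10). Multiply (10) by $2(1+h_n)$, and use (9) and $(1+h_n)t_n=h_n$. We get
$$\big(2(1+h_n)^2-\kappa_n\sigma_n\big)\|z_n\|^2+\kappa_n(g_n-g_{n-1})\le2(1+h_n)\langle z_{n-1},z_n\rangle\le\|z_{n-1}\|^2+(1+h_n)^2\|z_n\|^2.$$
Since $(1+h_n)^2=1+\sigma_n$, this is (11). Finally, $\langle w_n-w_n',x_n-x_n'\rangle\le0$ by monotonicity. Hence (12) follows by taking squared norms in
$$(1-t_n)(x_{n-1}-x_{n-1}')=(x_n-x_n')-t_n(w_n-w_n').\qquad\square$$

**Lemma 3.2** *If $(\kappa_n)$ has a finite limit $\kappa$, then $x_n\to p$, and hence $g_n\to0$.*

*Proof* Since $v_n=J_{c_n}((1-t_n)v_n+t_nu)$, we have
$$\|x_n-v_n\|\le(1-t_n)\|x_{n-1}-v_{n-1}\|+\|v_n-v_{n-1}\|.$$
Put $\Delta_n:=|d_{\lambda_n}^2-d_{\lambda_{n-1}}^2|$. By (5) and (7), $\|v_n-v_{n-1}\|^2\le|\kappa_n|t_n\Delta_n$.

If $\kappa=0$, we use $\Delta_n\le2d\|v_n-v_{n-1}\|$ to get $\|v_n-v_{n-1}\|=o(t_n)$. If $\kappa>0$, then $(\lambda_n)$ is eventually increasing, so $\sum\Delta_n<\infty$. Moreover, for every $\varepsilon>0$,
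$$\|v_n-v_{n-1}\|\le\varepsilon t_n+\frac{|\kappa_n|\Delta_n}{4\varepsilon}.$$
In both cases, Lemma 2.1 gives $x_n-v_n\to0$. Since $v_n\to p$, the lemma follows. $\square$

In the first theorem, the damping term in (11) is strong enough by itself.

**Theorem 3.1** *Assume (4). The residual law holds universally under either of the following conditions:*

(a) *$\kappa_n\to\kappa<1$.*

(b) *$(\kappa_n)$ is eventually nondecreasing, $\kappa_n\to1$, and $\sum t_n(1-\kappa_n)=\infty$.*

*Proof* By Lemma 3.2, $g_n\to0$ and $M:=\sup_n\|u-x_n\|<\infty$. We show that $z_n\to0$.

(a) Let $E_n:=\|z_n\|^2+\kappa g_n$. By (8),
$$|g_n-g_{n-1}|\le2Mh_n\|z_n\|\le\sigma_n(M^2+\|z_n\|^2).$$
Therefore (11) yields
$$E_n+\big(1-\kappa_n-|\kappa_n-\kappa|\big)\sigma_n\|z_n\|^2\le E_{n-1}+|\kappa_n-\kappa|M^2\sigma_n.$$
Put $b:=(1-\kappa)/2$. Since $\|z_n\|^2=E_n-\kappa g_n$, for large $n$ we get
$$(1+b\sigma_n)E_n\le E_{n-1}+o(\sigma_n).$$
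As $\sigma_n\ge2t_n$, Lemma 2.1 applies with $\alpha_n=b\sigma_n/(1+b\sigma_n)$. Thus $\limsup E_n\le0$, and $z_n\to0$.

(b) Let $E_n:=\|z_n\|^2+\kappa_ng_n$ and $b_n:=(1-\kappa_n)\sigma_n$. Then $b_n\ge0$ eventually, and $\sum b_n=\infty$. By (11),
$$(1+b_n)E_n\le E_{n-1}+b_n\kappa_ng_n+(\kappa_n-\kappa_{n-1})g_{n-1}.$$
The last term is absolutely summable. Lemma 2.1 again gives $\limsup E_n\le0$. $\square$

For the standard parameters $c_n=1$ and $t_n=1/(n+1)$, we have $\kappa_n=1$, and the damping term vanishes. We handle this case, and larger values of $\kappa_n$, by comparing $(x_n)$ with an orbit restarted on the resolvent curve at time $m(n)$.

**Theorem 3.2** *Assume (4). Suppose that the parameters are regular with $\kappa\ge1$, and that $\sum c_n^2=\infty$. Then, for all $u,x_0\in H$,*
$$\xi_n=\frac{t_n}{c_n}(u-P_Fu)+o\Big(\frac{t_n}{c_n}+\rho_n\Big). \tag{13}$$

*Proof* By Lemma 3.2, it suffices to prove that $\|z_n\|=o(1+\lambda_n\rho_n)$. We write $m=m(n)$, and take all limits as $n\to\infty$.

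*Step 1: the parameters.* By (4), $s_n\to\infty$. The Stolz–Cesàro theorem gives $\lambda_n/s_n\to\kappa$, so $c_n/s_n\to0$. Applied to $C_n^2/s_n^2$, the same theorem gives $C_n/s_n\to0$. Since $C_n\to\infty$ and $s_m-c_m<C_n\le s_m$, we have $m\to\infty$ and $s_m/C_n\to1$. Consequently,
$$\frac{\lambda_m}{C_n}\to\kappa,\qquad\frac{C_m}{C_n}\to0,\qquad\frac{\lambda_n}{\lambda_m}\to\infty. \tag{14}$$

Take $n$ so large that $m<n$ and the following hold for $k\ge m$: the sequence $(\kappa_k)$ is monotone with values in $]0,\kappa+1]$, the difference $\kappa_k-1$ does not change sign, and $b_k:=(\kappa_k-1)^+\sigma_k\le1/2$. For $m\le k\le n$, put
$$R_k:=\prod_{i=m+1}^k\frac1{1-b_i}\ge1,\qquad Q_k:=\prod_{i=m+1}^kq_i=\frac{\lambda_k\Pi_{m,k}}{\lambda_m}.$$
We claim that
$$Q_k^2\le R_k\quad(m\le k\le n),\qquad R_n=O(1+\lambda_n^2\rho_n^2). \tag{15}$$
If $\kappa_i\le1$ for all $i\ge m$, then $R_k=1$ and $Q_k\le1$. Otherwise $\kappa_i\ge1$ for all $i\ge m$, and (5) gives
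$$q_i^{-2}=1-b_i+\kappa_i(\kappa_i-1)h_i^2.$$
Hence
$$Q_k^2\le R_k\le Q_k^2\exp\Big(B\sum_{i=m+1}^nt_i^2\Big),$$
where $B$ does not depend on $n$. By (14), $\sum_{i=m+1}^nt_i^2\le C_n^2/\lambda_m^2=O(1)$ and $Q_n=\lambda_n\rho_nC_n/\lambda_m=O(\lambda_n\rho_n)$. This proves (15).

*Step 2: the restart.* Let $x_m':=v_m$ and $\xi_m':=(u-v_m)/\lambda_m\in T(x_m')$, so that $z_m'=0$. Generate $x_k'$ for $k>m$ by (1). By (12) and Lemma 3.2,
$$\sup_{k\ge m}\|x_k-x_k'\|\le\varepsilon_n:=\|x_m-v_m\|\to0.$$
It follows that $\gamma_n:=\sup_{k\ge m}\max\{|g_k|,|g_k'|\}\to0$.

Dividing (11) by $R_{k-1}$, we obtain
$$\frac{\|z_k\|^2}{R_k}+\frac{\kappa_k}{R_{k-1}}(g_k-g_{k-1})\le\frac{\|z_{k-1}\|^2}{R_{k-1}}.$$
The coefficient $\kappa_k/R_{k-1}$ is a product of two positive monotone sequences. It is bounded by $\kappa+1$, and its total variation is at most $2(\kappa+1)$. Summation by parts therefore gives
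$$\frac{\|z_l\|^2}{R_l}\le\frac{\|z_j\|^2}{R_j}+4(\kappa+1)\gamma_n,\qquad m\le j\le l\le n. \tag{16}$$
The same inequality holds for $(z_k')$. Since $z_m'=0$,
$$\max_{m\le k\le n}\frac{\|z_k'\|^2}{R_k}\to0. \tag{17}$$

*Step 3: the comparison.* Divide (12), at index $k$, by $\Pi_{m,k}^2$, and sum over $k$. Since $t_k/\Pi_{m,k}=c_k/(\lambda_mQ_k)$, we get from (15)
$$\sum_{k=m+1}^nc_k^2\,\frac{\|w_k-w_k'\|^2}{R_k}\le\lambda_m^2\varepsilon_n^2.$$
By (14), there is an index $j=j(n)$ with $m<j\le n$ and
$$\frac{\|w_j-w_j'\|^2}{R_j}\le\frac{\lambda_m^2\varepsilon_n^2}{C_n^2-C_m^2}\to0.$$
Now $z_j=z_j'+(w_j-w_j')-(x_j-x_j')$ and $R_j\ge1$, so (17) gives $\|z_j\|^2/R_j\to0$. By (16), $\|z_n\|^2/R_n\to0$, and (15) completes the proof. $\square$

The next theorem shows that the term $\rho_n$ in (13) cannot be improved. It requires no assumption on the parameters.

**Theorem 3.3** *There is a skew-adjoint operator $T$ on $\ell^2$, with $F=\{0\}$, that has the following property. For all $t_n\in\,]0,1[$ and $c_n>0$, the algorithm started at $x_0=u$ satisfies*
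$$\sup_{\|u\|\le1}\|\xi_n\|\ge\frac{\rho_n}{60},\qquad n\ge1.$$
*Consequently, if $\varepsilon_n>0$ and $(\rho_n/\varepsilon_n)$ is unbounded, then $(\|\xi_n\|/\varepsilon_n)$ is unbounded for some $u$.*

*Proof* Regard complex $\ell^2$ as a real Hilbert space. Let $T$ be the diagonal operator, on its natural domain, with entries $\mathrm i\omega_j$, where $(\omega_j)$ enumerates the nonzero rationals. It is maximal monotone and injective.

Fix $n$, and write $C=C_n$ and $m=m(n)$. By induction, $x_n=\phi(T)u$, where
$$\phi(\zeta):=\frac{P(\zeta)}{\prod_{j=1}^n(1+c_j\zeta)},\qquad P(\zeta):=\sum_{k=0}^n\pi_k\prod_{1\le j<k}(1+c_j\zeta),$$
with $\pi_0:=\Pi_{0,n}$ and $\pi_k:=t_k\Pi_{k,n}$ for $k\ge1$. Thus $u\mapsto\xi_n$ is a bounded linear map of norm $K:=\sup_{\omega\in\mathbb R}|\omega\phi(\mathrm i\omega)|$.

Put $y:=1/(4C)$. Let $\zeta=-\eta+\mathrm i\omega$, where $0\le\eta\le2y$. Then $1-c_j\eta\ge1/2$, so
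$$|1+c_j\zeta|\le(1-c_j\eta)(1+4c_j^2\omega^2)^{1/2},\qquad |P(\zeta)|\le P(-\eta)e^{2C^2\omega^2}.$$
Hence the entire function $G(\zeta):=\zeta P(\zeta)e^{3C^2\zeta^2}$ is bounded on this strip.

On the line $\eta=0$, we have $|\zeta P(\zeta)|\le Ke^{C^2\omega^2/2}$, so $|G|\le K$. On the line $\eta=2y$, we have $|\zeta|\le C^{-1}e^{C^2\omega^2/2}$ and $P(-2y)\le P(-y)$, so $|G|\le eP(-y)/C$. Hadamard's three-lines theorem gives
$$y^2P(-y)^2\le|G(-y)|^2\le\frac{eKP(-y)}{C}.$$
Thus $P(-y)\le16eKC$. On the other hand, $s_{m-1}<C$, where $s_0:=0$. Therefore
$$P(-y)\ge(1-ys_{m-1})\sum_{k=0}^m\pi_k\ge\tfrac34\Pi_{m,n}.$$
Hence $\rho_n\le(64e/3)K\le60K$. The last assertion follows from the uniform boundedness principle. $\square$

We can now answer the question for regular parameters.

**Theorem 3.4** *Assume (4), and let the parameters be regular.*

(i) *If $\sum c_n^2=\infty$, the residual law holds universally if and only if $\rho_n=O(t_n/c_n)$.*

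(ii) *If $\sum c_n^2<\infty$, the residual law holds universally if and only if $\rho_n=o(t_n/c_n)$.*

(iii) *The residual law holds universally if $\kappa<1$, and does not if $\kappa>1$.*

*Proof* (i) Necessity follows from Theorem 3.3 with $\varepsilon_n=1/\lambda_n$. Sufficiency follows from Theorem 3.1 if $\kappa<1$, and from Theorem 3.2 otherwise.

(ii) Here $(C_n)$ and $(m(n))$ are bounded, so
$$\lambda_n\rho_n\asymp\lambda_n\Pi_{0,n}\asymp q_2\cdots q_n.$$
For necessity, take $Tx=\mathrm ix$ on $\mathbb C$, $u=0$ and $x_0=1$. Then
$$|\lambda_n\xi_n|=\lambda_n\Pi_{0,n}\prod_{k=1}^n(1+c_k^2)^{-1/2}\asymp\lambda_n\rho_n,$$
so (3) forces $\lambda_n\rho_n\to0$.

For sufficiency, Theorem 3.1(a) allows us to assume $\kappa\ge1$. Since $q_2\cdots q_n\to0$, (5) gives $\sum(1-\kappa_n)^+h_n=\infty$. By regularity, $(\kappa_n)$ is then eventually nondecreasing with limit $1$. As $h_n\sim t_n$, Theorem 3.1(b) applies.

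(iii) The case $\kappa<1$ is Theorem 3.1(a). If $\kappa>1$, then (5) gives
$$\ln q_k\sim\Big(1-\frac1\kappa\Big)\ln\frac{\lambda_k}{\lambda_{k-1}}.$$
In case (i), it follows from (14) that $\lambda_n\rho_n\sim\kappa\,q_{m(n)+1}\cdots q_n\to\infty$. In case (ii), $q_2\cdots q_n\to\infty$. So the corresponding criterion fails. $\square$

**Example 3.1** Let $c_n=1$. For regular parameters, the criterion reads
$$\prod_{\lceil\sqrt n\,\rceil<k\le n}(1-t_k)=O(\sqrt n\,t_n).$$
For $t_n=a/(n+a)$, we have $\kappa_n=1/a$ and $\rho_n\asymp n^{-(1+a)/2}$. If $a\ge1$, then $n\xi_n\to a(u-P_Fu)$ in every instance. If $0<a<1$, Theorem 3.2 gives $\|\xi_n\|=o(n^{-(1+a)/2})$. By Theorem 3.3, no bound $O(\varepsilon_n)$ with a prescribed $\varepsilon_n=o(n^{-(1+a)/2})$ is then valid for all instances.

**Example 3.2** Let $c_n=1$ and $1/t_n=n+n(\ln n)^{-r}$ for $n\ge2$, where $r>0$. Then $\kappa_n$ eventually decreases to $1$, and $\kappa_n-1\sim(\ln n)^{-r}$. By (5),
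$$\ln(q_{m(n)+1}\cdots q_n)\asymp(\ln n)^{1-r}.$$
Hence the residual law holds universally if and only if $r\ge1$, although $nt_n\to1$ for every $r>0$.

**Example 3.3** Suppose that $s_n\to\infty$ and $t_n:=c_n/(1+s_n)\to0$. Then $\kappa_n=q_n=1$ and $\lambda_n\rho_n=(1+s_{m(n)})/C_n\asymp1$. So the residual law holds universally exactly under the Brézis–Lions condition $\sum c_n^2=\infty$.

### 3.2 Subdifferentials

The operator in Theorem 3.3 is not a subdifferential, and for subdifferentials the threshold $\kappa=1$ disappears. We say that $(\lambda_n)$ *oscillates slowly* if, for every $\varepsilon>0$, there are $\delta>0$ and $N\in\mathbb N$ such that
$$N\le m<n,\quad\sum_{k=m+1}^nt_k\le\delta\quad\Longrightarrow\quad\Big|\frac{\lambda_n}{\lambda_m}-1\Big|\le\varepsilon. \tag{18}$$
By (5), this holds whenever $(\kappa_n)$ is nonnegative and bounded. The following theorem assumes neither regularity nor $t_n\to0$.

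**Theorem 3.5** *Assume (4), and let $(\lambda_n)$ be nondecreasing. Then the following are equivalent:*

(i) *The residual law holds for $T=\partial f$ whenever $f$ is a proper, convex, lower semicontinuous function on a real Hilbert space and has a minimizer.*

(ii) *The residual law holds for $T=f'$ whenever $f:\mathbb R\to\mathbb R$ is convex, has a Lipschitz derivative and has a minimizer.*

(iii) *The sequence $(\lambda_n)$ oscillates slowly.*

*The implication (ii)$\Rightarrow$(iii) does not need the monotonicity of $(\lambda_n)$.*

*Proof* Clearly (i) implies (ii).

(ii)$\Rightarrow$(iii). Suppose that slow oscillation fails for some $\varepsilon>0$. Choose $j\le m_j<n_j$ with
$$\delta_j:=\sum_{k=m_j+1}^{n_j}t_k\le2^{-j},\qquad\Big|\frac{\lambda_{n_j}}{\lambda_{m_j}}-1\Big|>\varepsilon.$$
Let $\alpha_j<\beta_j$ be the numbers $1/\lambda_{m_j}$ and $1/\lambda_{n_j}$ in increasing order. Put $\theta:=(1+\varepsilon)^{1/3}$, so that $\theta\alpha_j<\beta_j/\theta$. Let $\chi_j$ be continuous and nondecreasing, equal to $0$ on $]-\infty,\theta\alpha_j]$ and to $1$ on $[\beta_j/\theta,\infty[$. Define
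$$\psi(y):=y+\sum_{j=1}^\infty\delta_j\chi_j(y),\qquad T:=\psi^{-1}.$$
Then $T$ is increasing and $1$-Lipschitz on $\mathbb R$, and $F=\{0\}$.

Take $u=1$, and suppose that $\lambda_n\xi_n\to1$. Then $w_n\to0$, and $x_n\to0$ by (8) and Lemma 2.1. Since $x_k-x_{k-1}=t_k(w_k-x_{k-1})$, we obtain $|x_{n_j}-x_{m_j}|=o(\delta_j)$. However, for large $j$, one of $\xi_{m_j},\xi_{n_j}$ is at most $\theta\alpha_j$ and the other is at least $\beta_j/\theta$. Since $x_n=\psi(\xi_n)$, this gives $|x_{n_j}-x_{m_j}|\ge\delta_j$, a contradiction.

(iii)$\Rightarrow$(i). Put $\varphi_n:=f(x_n)-f(p)\ge0$ for $n\ge1$. Take the inner product of
$$x_n-p=(1-t_n)(x_{n-1}-p)+t_n(u-p-\lambda_n\xi_n)$$
with $2(x_n-p)$. Since $\langle\xi_n,x_n-p\rangle\ge\varphi_n$ and $g_n=2\langle u-p,x_n-p\rangle-\|x_n-p\|^2$, we get
$$\|x_n-p\|^2+2t_n\lambda_n\varphi_n\le(1-t_n)\|x_{n-1}-p\|^2+t_ng_n. \tag{19}$$
The point $v_n$ minimizes $\|u-\cdot\|^2+2\lambda_n(f-f(p))$. Hence
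$$g_n-2\lambda_n\varphi_n\le d^2-\|u-v_n\|^2\to0.$$
By Lemma 2.1, $x_n\to p$. In particular, $\gamma_m:=\sup_{k\ge m}|g_k|\to0$.

Let $M:=\sup_n\|u-x_n\|$. Since $\kappa_n\ge0$, (10) gives $(1-\kappa_nt_n)\|z_n\|\le\|z_{n-1}\|+\kappa_nt_nM$. By (5), this means that
$$\frac{\|z_n\|+M}{\lambda_n}\quad\text{is nonincreasing.} \tag{20}$$
Next, the inequality $\varphi_{k-1}-\varphi_k\ge\langle\xi_k,x_{k-1}-x_k\rangle$, together with (8) and (9), gives
$$\sigma_k\|z_k\|^2\le2\lambda_k(\varphi_{k-1}-\varphi_k)+g_k-g_{k-1}.$$
Divide by $\lambda_k$ and sum over $j<k\le n$. Using $\sigma_k\ge2t_k$, and Abel's inequality for the nonincreasing weights $1/\lambda_k$, we obtain
$$\frac{\lambda_j}{\lambda_n}\sum_{k=j+1}^nt_k\|z_k\|^2\le\lambda_j\varphi_j+\gamma_j. \tag{21}$$

Suppose that $\|z_n\|\ge2\eta>0$ for infinitely many $n$, and let $n\to\infty$ through these indices. Choose $\varepsilon\in\,]0,1]$ with $(1+\varepsilon)(\eta+M)\le2\eta+M$, and take $\delta$ from (18). Let $m\le n$ be the least positive index with $\sum_{k=m+1}^nt_k\le\delta$. By (4), $m\to\infty$.

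For large $n$, (18) and (20) give $\|z_k\|\ge\eta$ for $m\le k\le n$. By (8), $t_k\le\|x_k-x_{k-1}\|/\eta$ for these $k$. Together with the minimality of $m$, this shows that
$$\max_{m\le k\le n}t_k\to0,\qquad\sum_{k=m}^nt_k\to\delta.$$
Multiply (21) by $t_j$, sum over $m\le j\le n$, and use (19). We get
$$\frac{\eta^2}2\sum_{m\le j<k\le n}t_jt_k\le\sum_{j=m}^nt_j(\lambda_j\varphi_j+\gamma_m)\le\frac12\|x_{m-1}-p\|^2+\frac32\gamma_m\sum_{j=m}^nt_j.$$
The left side tends to $\eta^2\delta^2/4$, while the right side tends to $0$. This contradiction shows that $z_n\to0$. $\square$

The next example shows that regularity cannot be omitted from Theorem 3.4. It also shows that the residual law cannot be tested on bounded linear operators alone.

**Example 3.4** Let $c_n=1$ and $t_n=1/\lambda_n$, where $\lambda_n=2$ for $n<4$ and, for $j\ge1$,
$$\lambda_n=2^j\quad(4^j\le n\le4^{j+1}-j),\qquad\lambda_n=2^{1/j}\lambda_{n-1}\quad(4^{j+1}-j<n\le4^{j+1}).$$
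Then $t_n\asymp n^{-1/2}$, so (4) holds and $\lambda_n\rho_n\to0$. On the $j$th rising stretch, $\lambda_n$ doubles while the weights sum to at most $j2^{-j}$. By Theorem 3.5, the residual law fails for a convex function on $\mathbb R$.

Now let $T$ be bounded, linear and monotone, and write $J=J_1$. Applying $\lambda_nT$ to the first identity in (8) gives $w_n=J(q_nw_{n-1}+(1-q_n)u)$. Therefore
$$w_n-p=q_2\cdots q_n\,J^{n-1}(w_1-p)+\sum_{k=2}^n(1-q_k)q_{k+1}\cdots q_n\,J^{n-k+1}(u-p).$$
Let $L_n$ be the sum of the absolute values of the coefficients in the last sum, so that $L_n=q_nL_{n-1}+|1-q_n|$. Over the $j$th constant stretch, $L_n-1$ is multiplied by a factor that tends to $0$ with $j$. Over the $j$th rising stretch, for large $j$, we have $1<q_n<2^{1/j}$, so $L_n+1$ at most doubles. Thus $(L_n)$ is bounded, and likewise $q_2\cdots q_n\to0$.

Since $q_n\to1$, the coefficient of each fixed power of $J$ tends to $0$. Finally, $J^k(u-p)\to0$, because the powers of a linear firmly nonexpansive mapping converge strongly to the projection onto its fixed point space [17,22]. Hence $w_n\to p$, and the residual law holds for $T$.

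### 3.3 Halpern's Iteration

A mapping $S:H\to H$ is *averaged* if, for some $\nu>0$ and all $x,y\in H$,
$$\|Sx-Sy\|^2+\nu\|(x-Sx)-(y-Sy)\|^2\le\|x-y\|^2. \tag{22}$$
Resolvents correspond to $\nu=1$. For the standard weights, the restart argument works for every $\nu>0$.

**Theorem 3.6** *Let $S:H\to H$ be averaged, with $F:=\operatorname{Fix}S\ne\emptyset$. For $u,y_0\in H$, let*
$$y_n=\frac1{n+1}u+\frac n{n+1}Sy_{n-1},\qquad n\ge1. \tag{23}$$
*Then $n(y_n-Sy_n)\to u-P_Fu$.*

*Proof* Put $r_n:=y_n-Sy_n$. As in [10], consider
$$V_n:=n(n+1)\|r_n\|^2+2(n+1)\langle r_n,y_n-u\rangle.$$
Nonexpansiveness gives $\|r_n-r_{n-1}\|^2\le2\langle r_n-r_{n-1},y_n-y_{n-1}\rangle$. By (23),
$$y_n-y_{n-1}=\frac{u-y_n}n-r_{n-1}=\frac{u-y_{n-1}-nr_{n-1}}{n+1}.$$
Use the first expression in the product with $r_n$ and the second in the product with $r_{n-1}$. After multiplication by $n(n+1)$, we obtain $V_n\le V_{n-1}$. Also, $2\langle r_n,y_n-p\rangle\ge\|r_n\|^2$, so
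$$\|(n+1)r_n-(u-p)\|^2\le V_n+d^2. \tag{24}$$

The operator $T:=I-S$ is maximal monotone, with zero set $F$. Fix $m\ge1$, let $y_m':=J_mu$, and generate $y_n'$ for $n>m$ by (23). Since $mr_m'=u-y_m'$, we have $V_m'=-(1+1/m)\|u-J_mu\|^2$. Hence, by (24) for the restarted sequence,
$$\|(n+1)r_n'-(u-p)\|^2\le d^2-\|u-J_mu\|^2,\qquad n\ge m.$$
By (22) and (23), for $n\ge m$,
$$(n+2)^2\|y_{n+1}-y_{n+1}'\|^2+\nu(n+1)^2\|r_n-r_n'\|^2\le(n+1)^2\|y_n-y_n'\|^2.$$
Summation shows that $(n+1)(r_n-r_n')\to0$. Therefore
$$\limsup_{n\to\infty}\|(n+1)r_n-(u-p)\|^2\le d^2-\|u-J_mu\|^2.$$
Letting $m\to\infty$ completes the proof. $\square$

**Remark 3.1** For nonexpansive $S$ and $y_0=u$, Lieder's bound [8] is $\|r_n\|\le2d/(n+1)$. If $S$ is also linear, then $(n+1)r_n=u-S^{n+1}u$. The choice $S=-I$ shows that Theorem 3.6 fails for general nonexpansive mappings. The resolvents $S=(1+\mathrm i\pi/n)^{-1}$ on $\mathbb C$, which depend on $n$, show that the constant $2$ cannot be lowered in a bound that is uniform over resolvents and over $n$. Nevertheless, for each fixed averaged mapping and each $u\notin F$, the asymptotic constant is exactly $1$.

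## 4 Applications

For a nonempty, closed and convex set $D\subseteq H$, we denote its normal cone by $N_D$.

### 4.1 Applications to Optimization

For convex minimization, the restriction $a\ge1$ of Example 3.1 is not needed.

**Theorem 4.1** *Let $f:H\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous, with $F=\operatorname{argmin}f\ne\emptyset$. Apply (1) to $T=\partial f$, with $c_n=c>0$ and $t_n=a/(n+a)$, where $a>0$. Then*
$$n\xi_n\to\frac ac(u-P_Fu).$$
*In particular, if $f$ is differentiable, then $n\|\nabla f(x_n)\|\to(a/c)\operatorname{dist}(u,F)$.*

*Proof* Since $\kappa_n=1/a$, Theorem 3.5 applies. $\square$

The residual law also produces approximate multipliers for the best approximation problem, without any constraint qualification.

**Theorem 4.2** *Let $D_1,\dots,D_N$ be closed convex sets with nonempty intersection $F$, and let $P_i$ be the projection onto $D_i$. Generate $(y_n)$ by (23) with $S=\frac1N\sum_iP_i$, and put $\eta_{i,n}:=\frac nN(y_n-P_iy_n)$. Then*
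$$\eta_{i,n}\in N_{D_i}(P_iy_n),\qquad P_iy_n\to P_Fu,\qquad\sum_{i=1}^N\eta_{i,n}\to u-P_Fu.$$

*Proof* The inclusion is the characterization of the projection. The mapping $S$ is firmly nonexpansive, and $\operatorname{Fix}S=F$ [22]. By Wittmann's theorem [5], $y_n\to P_Fu$, which gives the second assertion. The third is Theorem 3.6. $\square$

### 4.2 Applications to Variational Inequalities

Let $T_0:D\to H$ be monotone and hemicontinuous. Then $T:=T_0+N_D$ is maximal monotone [23]. Its zero set $F$ consists of the points $z\in D$ with $\langle T_0z,y-z\rangle\ge0$ for all $y\in D$. The residual gives a computable lower bound for the distance from the anchor to this set, and the residual law shows that the bound is asymptotically exact.

**Theorem 4.3** *Suppose that $F\neq\emptyset$ and $u\notin F$. Apply (1) with $c_n=c>0$ and $t_n=1/(n+1)$. Then $\xi_n\ne0$ for large $n$, and*
$$\ell_n:=\frac{\langle\xi_n,u-x_n\rangle}{\|\xi_n\|}$$
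*satisfies $\ell_n\le\operatorname{dist}(u,F)$ and $\ell_n\to\operatorname{dist}(u,F)$.*

*Proof* Here $\kappa_n=1$ and $\rho_n\asymp1/n$, so Theorem 3.4 gives $\lambda_n\xi_n\to u-p\ne0$. Since $x_n\to p$, we get $\ell_n\to d$. By monotonicity,
$$\langle\xi_n,u-x_n\rangle\le\langle\xi_n,u-p\rangle\le d\|\xi_n\|.\qquad\square$$

## 5 Conclusions

We have determined when the limit formula in [6, Eq. (26)] holds for the error-free regularized PPA under (4), in two settings. For arbitrary maximal monotone operators with a zero and regular parameters, the answer is a comparison between $t_n/c_n$ and the explicit quantity $\rho_n$. For subdifferentials and nondecreasing $c_n/t_n$, the answer is slow oscillation. Whenever the law holds and $u\notin F$, the leading term of the residual depends on the operator only through $P_Fu$.

We have not characterized arbitrary parameter sequences, and Example 3.4 shows that bounded linear operators will not suffice for that purpose. We also leave open which error sequences preserve the law.
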